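# Worst-Case Gain of the Optimal Atom for Greedy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the gain of the best rank-$r$ fit to a partially observed matrix is obtained by one optimal rank-one atom. With no missing entries the fraction is at least $1/r$. For an arbitrary observation pattern on $m$ rows, we find a threshold between ranks two and three. At rank two the worst-case fraction is $\Theta(1/\log m)$. At rank three it lies between $m^{-1/2}$ and $m^{-1/3}$, up to logarithmic factors. At every fixed rank it is polynomially larger than the known guarantee $1/m$, but the exponent tends to $-1$ as the rank grows. The reciprocals of these bounds also bound the worst-case number of iterations that Optimal Atom based Matrix Completion needs to halve the training error.

## 1 Introduction

Greedy algorithms complete a matrix by adding one rank-one *atom* at a time. Most of them take the top singular pair of the zero-filled residual [Shalev-Shwartz *et al.*, 2011; Wang *et al.*, 2014]. Shen *et al.* [2015] proposed the *Optimal Atom* (OA), the best rank-one fit to the residual on the observed entries alone, and built the algorithm OAMC on it. They bound the error of one step under incoherence, random sampling and a dominant singular value. Their general convergence theorem guarantees that each step removes about a $1/m$ fraction of the squared error, where $m$ is the smaller dimension. That guarantee ignores the rank of the data, and the top singular pair already achieves it.

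Later analyses use the rank, but need further conditions. Khanna *et al.* [2017] and Axiotis and Sviridenko [2021] compare one greedy step with the best rank-$r$ solution through a rank-restricted condition number. For the completion loss, this number is infinite as soon as one entry is missing. The guarantee of Bhaskara *et al.* [2021] allows any pattern, but depends on the norm of the target over all entries, including unobserved ones. Other results require a structured pattern [Musco *et al.*, 2021; Woodruff and Yasuda, 2024].

In this paper, we ask what low rank alone gives OA. Let $\kappa_r(m)$ be the largest possible ratio between the gains of the best rank-$r$ fit and the best rank-one fit. The best general bounds we know from earlier work are $r\le\kappa_r(m)\le m$, for $r\le m$. We prove the following, up to factors depending only on $r$.

| Rank | Lower bound on $\kappa_r(m)$ | Upper bound on $\kappa_r(m)$ |
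|---|---|---|
| $2$ | $\log m$ | $\log m$ |
| $3$ | $m^{1/3}/\log^9m$ | $m^{1/2}\log^{1/2}m$ |
| $4$ | $m^{1/2}/\log^9m$ | $m^{2/3}\log^{1/3}m$ |
| $r\ge\binom{3q+1}{q}$ | $m^{q/(q+1)}/\log^9m$ | $m\,(\log m/m)^{1/(r-1)}$ |

Our contributions are these:

- We prove the upper bounds for every pattern and every real matrix, with no condition on coherence, conditioning or the size of the missing entries.
- We turn them into convergence rates for OAMC and three corrective variants. On rank-two data, $\mathcal O(\log m)$ optimal atoms halve the training error. Top singular pairs can need order $m$ steps even at rank one.
- We prove the lower bounds on noiseless square instances, where they also bound the number of OAMC iterations from below.

The upper bounds concern the OA rule itself. Solving it exactly is NP-hard [Gillis and Glineur, 2011], and we do not claim that alternating minimization attains them. The lower bounds hold however the atoms are found.

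## 2 Preliminaries

Let $\Omega\subset[m]\times[n]$ be the observed set, and let $\Omega_j$ be the rows observed in column $j$. Write $\langle\mathbf A,\mathbf B\rangle_\Omega=\sum_{(i,j)\in\Omega}A_{ij}B_{ij}$, with associated seminorm $\|\cdot\|_\Omega$. The *rank-$r$ gain* of a residual $\mathbf R$ is
$$
G_r(\mathbf R)=\|\mathbf R\|_\Omega^2-\inf_{\operatorname{rank}\mathbf X\le r}\|\mathbf R-\mathbf X\|_\Omega^2=\sup_{\operatorname{rank}\mathbf X\le r}\frac{\langle\mathbf R,\mathbf X\rangle_\Omega^2}{\|\mathbf X\|_\Omega^2},
$$
where $0/0=0$.

Given data $\mathbf M$, OAMC starts at $\mathbf X^{(0)}=0$. It selects an atom for the residual $\mathbf R^{(k)}=\mathbf M-\mathbf X^{(k)}$ and adds it with the optimal weight. The variants OA-ER1MP, OA-R1MP and OA-GECO instead take the least squares fit over a linear space containing $\mathbf X^{(k)}$ and the new atom.

The supremum defining $G_1$ need not be attained. We therefore call a run *$\beta$-accurate*, for $0<\beta\le1$, if each selected atom, optimally weighted, has gain at least $\beta G_1(\mathbf R^{(k)})$. The letters $c,C$ denote positive constants that may change from line to line, and subscripts show what they depend on.

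## 3 Methodology

### 3.1 The Gain Ratio

**Definition 1.** *$\kappa_r(m)$ is the least number such that $G_r(\mathbf R)\le\kappa_r(m)G_1(\mathbf R)$ for every $\Omega$ and $\mathbf R$ with at most $m$ rows and any number of columns.*

The function $\sqrt{G_1}$ is a norm on $\mathbb R^\Omega$. Let $\|\cdot\|_{\mathcal A}$ be its dual norm, applied to the observed part of a matrix. Then
$$
\langle\mathbf R,\mathbf Y\rangle_\Omega\le\sqrt{G_1(\mathbf R)}\,\|\mathbf Y\|_{\mathcal A},\tag{1}
$$
and $\|\mathbf Z\|_{\mathcal A}\le\|\mathbf Z\|_\Omega$ whenever $\mathbf Z$ has rank one. Exchanging the suprema over $\mathbf R$ and $\mathbf X$ shows that $\kappa_r(m)$ is also the best constant in
$$
\|\mathbf X\|_{\mathcal A}^2\le\kappa_r(m)\|\mathbf X\|_\Omega^2\qquad(\operatorname{rank}\mathbf X\le r).\tag{2}
$$
By continuity, it suffices to prove (2) for matrices with generic factors. If $\mathbf X$ has at most $D$ nonzero rows, then (2) holds with $\kappa_r(D)$, because deleting rows cannot increase $G_1$.

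### 3.2 Two Random Atoms

Our first atom uses the fact that OA does not pay for large values at unobserved positions. We combine this with sampling in the manner of Clarkson and Shor [1989].

**Lemma 1.** *Order the rows arbitrarily. Suppose that, in each column $j$, the observed part of $\mathbf Y$ is supported on the last $D$ elements of $\Omega_j$. Then $\|\mathbf Y\|_{\mathcal A}^2\le eD\|\mathbf Y\|_\Omega^2$.*

*Proof.* For any $\mathbf R$ and $\mathbf u$, solving for the best $\mathbf v$ gives
$$
G_1(\mathbf R)\ge\sum_j\frac{\big(\sum_{i\in\Omega_j}R_{ij}u_i\big)^2}{\sum_{i\in\Omega_j}u_i^2}.
$$
Keep each row independently with probability $1/D$. Put $u_i=\lambda^i$ on kept rows and $u_i=0$ elsewhere. As $\lambda\to\infty$, the $j$-th term tends to $R_{ij}^2$, where $i$ is the last kept row of $\Omega_j$, if there is one.

Each of the last $D$ elements of $\Omega_j$ is that row with probability at least $D^{-1}(1-1/D)^{D-1}\ge1/(eD)$. So the squared norm of $\mathbf R$ on the observed support of $\mathbf Y$ is at most $eD\,G_1(\mathbf R)$. The claim follows by Cauchy–Schwarz. □

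Our second atom vanishes on prescribed entries.

**Lemma 2.** *Partition the rows into groups. For each column $j$, let $N_j$ be a union of at most three groups. If $Y_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle\mathbf 1\{i\notin N_j\}$ for vectors $\mathbf a_i,\mathbf b_j$, then*
$$
\|\mathbf Y\|_{\mathcal A}^2\le48\sum_{(i,j)\in\Omega,\ i\notin N_j}\|\mathbf a_i\|^2\|\mathbf b_j\|^2.
$$

*Proof.* Keep each group independently with probability $1/2$, and draw an independent standard Gaussian vector $\mathbf g$. Set $u_i=2\langle\mathbf g,\mathbf a_i\rangle$ if the group of $i$ is kept. Set $v_j=2^{n_j}\langle\mathbf g,\mathbf b_j\rangle$ if none of the $n_j\le3$ groups in $N_j$ is kept. All other coordinates are zero.

For $i\in N_j$ we always have $u_iv_j=0$. For $i\notin N_j$ we have $\mathbb E\,u_iv_j=Y_{ij}$ and $\mathbb E(u_iv_j)^2\le3\cdot2^{1+n_j}\|\mathbf a_i\|^2\|\mathbf b_j\|^2$. By convexity, $\|\mathbf Y\|_{\mathcal A}^2\le\mathbb E\|\mathbf u\mathbf v^\top\|_\Omega^2$. □

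## 4 Analysis

In this section we prove the upper bounds and derive convergence rates. We begin with rank two. The proof combines Whitney decompositions with distances to landmark sets of geometrically decreasing size, a device from metric embedding [Bourgain, 1985].

**Theorem 1.** $\kappa_2(m)\le C\log(2m)$.

*Proof.* A matrix with generic rank-two factors can be written as $X_{ij}=s_ic_j(x_i-y_j)$, with all the real numbers $x_i,y_j$ distinct. Assume $x_1<\dots<x_m$. Put $L=\lfloor\log_2m\rfloor+1$ and
$$
S_t=\{x_i:2^t\text{ divides }i\},\qquad d_t(x)=\operatorname{dist}(x,S_t).
$$
Then $S_{L-1}$ is a single point, $S_L$ is empty, and each component of $\mathbb R\setminus S_{t+1}$ contains at most one point of $S_t$.

For $t<L$, partition $\mathbb R$ into *cells of level $t$*. These are the single points of $S_t$ and the maximal half-open dyadic intervals $I$ with $\operatorname{dist}(I,S_t)\ge|I|$. Maximality gives $|I|\le d_t\le4|I|$ on the closure of $I$. Hence each interval cell has a left and a right neighbor, with lengths within a factor $4$ of its own. Point cells have no neighbors. The only cell of level $L$ is $\mathbb R$.

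Let $N_t(x)$ be the union of the cell of $x$ and its neighbors. The relation $y\in N_t(x)$ is symmetric. Each partition refines the next, so $N_t(x)\subset N_{t+1}(x)$. Let $\chi_t(x)$ be $1$ if this inclusion is strict and $0$ otherwise. We need three facts.

**(a)** If $y\notin N_t(x)$, then $d_t(x),d_t(y)\le16|x-y|$.

Indeed, either $d_t(x)=0$, or a whole neighbor of the cell of $x$ lies between $x$ and $y$. The same holds for $y$.

**(b)** For all $x$ and $\rho>0$, we have $\sum_{t<L:\,d_t(x)\le\rho}\chi_t(x)d_t(x)^2\le C\rho^2$.

The levels with $\chi_t(x)=1$ have distinct sets $N_t(x)$. Given the length $2^k$ of the cell of $x$, the set $N_t(x)$ is determined by the lengths of the two neighbors, which leaves at most $25$ possibilities. So the sum is at most $\sum_{2^k\le\rho}25\cdot16\cdot4^k$.

**(c)** Let $Q$ be a cell of level $t+1$, and let $Q^+$ be its union with its neighbors. There is a point $z_Q$ such that $|w-z_Q|\le36\,d_t(w)$ for all $w\in Q^+$.

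If $Q$ is a point, take that point. If $Q=\mathbb R$, take the point of $S_{L-1}$. Otherwise $Q^+$ lies in one component of $\mathbb R\setminus S_{t+1}$, and $|Q^+|\le9|Q|\le36\,d_{t+1}(w)$. If this component misses $S_t$, then $d_t=d_{t+1}$ on it, and any $z_Q\in Q^+$ works. If it contains $z\in S_t$, let $z_Q$ be the point of the closure of $Q^+$ nearest to $z$. Then
$$
|w-z_Q|\le\min(|Q^+|,|w-z|)\le36\min(d_{t+1}(w),|w-z|)=36\,d_t(w).
$$

Since $N_0(x_i)=\{x_i\}$ and $N_L(x_i)=\mathbb R$, we have $\mathbf X=\sum_{t<L}\mathbf Y^t$, where
$$
Y^t_{ij}=X_{ij}\,\mathbf 1\{y_j\in N_{t+1}(x_i)\setminus N_t(x_i)\}.
$$
On the support of $\mathbf Y^t$ we have $\chi_t(x_i)=\chi_t(y_j)=1$. Take orthonormal vectors $\mathbf e_Q$ indexed by the cells of level $t+1$, and let $Q(i)$ be the cell containing $x_i$. Define
$$
\begin{aligned}
\mathbf a_i&=s_i\chi_t(x_i)(x_i-z_{Q(i)})\,\mathbf e_{Q(i)},&\mathbf b_j&=c_j\sum_{Q:\,y_j\in Q^+}\mathbf e_Q,\\
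\mathbf a_i'&=s_i\,\mathbf e_{Q(i)},&\mathbf b_j'&=c_j\chi_t(y_j)\sum_{Q:\,y_j\in Q^+}(z_Q-y_j)\,\mathbf e_Q.
\end{aligned}
$$
Each sum has at most three terms, and
$$
Y^t_{ij}=\big(\langle\mathbf a_i,\mathbf b_j\rangle+\langle\mathbf a_i',\mathbf b_j'\rangle\big)\mathbf 1\{x_i\notin N_t(y_j)\}.
$$
Apply Lemma 2 to both terms, grouping the rows by their cells of level $t$. By (c),
$$
\|\mathbf Y^t\|_{\mathcal A}^2\le C\sum_{(i,j)\in\Omega,\ x_i\notin N_t(y_j)}s_i^2c_j^2\big(\chi_t(x_i)d_t(x_i)^2+\chi_t(y_j)d_t(y_j)^2\big).
$$
Now sum over $t$, using (a) and then (b) with $\rho=16|x_i-y_j|$. This gives $\sum_t\|\mathbf Y^t\|_{\mathcal A}^2\le C\|\mathbf X\|_\Omega^2$. By the triangle inequality and Cauchy–Schwarz, $\|\mathbf X\|_{\mathcal A}^2\le CL\|\mathbf X\|_\Omega^2$. □

The next lemma lowers the rank by Gaussian elimination, with a separate pivot column for each block of rows.

**Lemma 3.** *For $r\ge2$ and every integer $1\le D\le m$,*
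$$
\kappa_r(m)\le25\Big(D+\frac mD\,\kappa_{r-1}(D)\Big).
$$

*Proof.* Generically $X_{ij}=c_jH_{ij}$, where $H_{ij}=\langle\mathbf p_i,\mathbf q_j\rangle$ and every $\mathbf q_j\in\mathbb R^r$ has last coordinate $1$.

We remove blocks $Q_1,Q_2,\dots$ of rows in turn. At step $a$, choose a column $j_a$ and a set $Q_a$ of $D$ remaining rows to minimize
$$
\delta_a=\max_{i\in Q_a}|H_{ij_a}|.
$$
When fewer than $D$ rows remain, they form a last block. Order the rows block by block.

Let $J_a$ be the set of columns with at least $2D$ observed entries in blocks after $Q_a$. It is empty for the last block. Let $\mathbf Y$ be the part of $\mathbf X$ outside $\bigcup_aQ_a\times J_a$. In each column, its observed entries are among the last $3D$. By Lemma 1, $\|\mathbf Y\|_{\mathcal A}\le3\sqrt D\,\|\mathbf X\|_\Omega$.

On $Q_a\times J_a$, split $\mathbf X$ into
$$
A^a_{ij}=c_jH_{ij_a},\qquad B^a_{ij}=c_j\langle\mathbf p_i,\mathbf q_j-\mathbf q_{j_a}\rangle,
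$$
and extend both by zero. Their ranks are at most $1$ and $r-1$.

Fix $j\in J_a$ and $i\in Q_a\cap\Omega_j$. The $2D$ elements of $\Omega_j$ following $i$ were all available at step $a$. By the minimality of $\delta_a$, fewer than $D$ of these rows $i'$ have $|H_{i'j}|<\delta_a$. Summing over these $2D$ rows,
$$
(A^a_{ij})^2\le c_j^2\delta_a^2\le\frac1D\sum_{i'}X_{i'j}^2.
$$
Each observed entry appears on the right for at most $2D$ choices of $i$. Therefore
$$
\sum_a\|\mathbf A^a\|_\Omega^2\le2\|\mathbf X\|_\Omega^2,\qquad\sum_a\|\mathbf B^a\|_\Omega^2\le(1+\sqrt2)^2\|\mathbf X\|_\Omega^2.
$$
At most $m/D$ blocks contribute, and $\kappa_{r-1}(D)\ge1$. By (2) and Cauchy–Schwarz,
$$
\|\mathbf X\|_{\mathcal A}\le\Big(3\sqrt D+4\sqrt{m\,\kappa_{r-1}(D)/D}\Big)\|\mathbf X\|_\Omega.
$$
Squaring gives the result. □

**Theorem 2.** *For $r\ge2$, $\kappa_r(m)\le C_r\,m\,(\log(2m)/m)^{1/(r-1)}$.*

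*Proof.* Theorem 1 is the case $r=2$. For $r\ge3$, put $\ell=\ln(2m)\le m$ and $D=\lceil m(\ell/m)^{1/(r-1)}\rceil$. By induction,
$$
\frac mD\,\kappa_{r-1}(D)\le C_{r-1}\,m(\ell/D)^{1/(r-2)}\le C_{r-1}\,m(\ell/m)^{1/(r-1)}.
$$
Apply Lemma 3. □

Convergence rates now follow from the standard recurrences of greedy approximation [DeVore and Temlyakov, 1996; Temlyakov, 2000; Barron *et al.*, 2008], which we include for completeness.

**Theorem 3.** *Let $\kappa=\kappa_r(m)$ and $\|\mathbf M\|_\Omega=1$, and consider a $\beta$-accurate run.*

*(i) If $\operatorname{rank}\mathbf M\le r$, then OAMC satisfies $\|\mathbf R^{(k)}\|_\Omega^2\le(1+\beta k/\kappa)^{-1/p}$, where $p=1+2/\sqrt\beta$.*

*(ii) For arbitrary $\mathbf M$, each of OA-ER1MP, OA-R1MP and OA-GECO satisfies*
$$
\|\mathbf R^{(k)}\|_\Omega^2\le\inf_{\operatorname{rank}\mathbf X\le r}\|\mathbf M-\mathbf X\|_\Omega^2+\frac{4\kappa}{\beta k}.
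$$

*Proof.* Write $a_k=\|\mathbf R^{(k)}\|_\Omega^2$.

(i) Let $c_k$ be the observed norm of the $k$-th added matrix. Put $s=\sqrt\beta$ and $b_k=\sqrt\kappa+c_1+\dots+c_k$, so that $\|\mathbf R^{(k)}\|_{\mathcal A}\le b_k$. We have $a_{k+1}=a_k-c_{k+1}^2$, and (1) gives $c_{k+1}\ge sa_k/b_k$. Hence
$$
a_{k+1}b_{k+1}^s\le a_kb_k^s\Big(1-\frac{sc_{k+1}}{b_k}\Big)\Big(1+\frac{sc_{k+1}}{b_k}\Big)\le a_kb_k^s.
$$
So $b_k^2\le\kappa a_k^{-2/s}$, and thus $a_{k+1}\le a_k(1-\beta a_k^p/\kappa)$. While the error is nonzero, $a_k^{-p}$ therefore grows by at least $\beta/\kappa$ per step.

(ii) Fix $\mathbf X$ of rank at most $r$, optimally scaled so that $\|\mathbf X\|_\Omega\le1$. The residual is orthogonal to $\mathbf X^{(k)}$. By (1) and (2),
$$
a_k=\langle\mathbf R^{(k)},\mathbf M\rangle_\Omega\le\tfrac12a_k+\tfrac12\|\mathbf M-\mathbf X\|_\Omega^2+\sqrt{\kappa\,G_1(\mathbf R^{(k)})}.
$$
While $e_k=a_k-\|\mathbf M-\mathbf X\|_\Omega^2$ is positive, it follows that $e_{k+1}\le e_k-\beta e_k^2/(4\kappa)$. So $1/e_k$ grows by at least $\beta/(4\kappa)$ per step. □

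Selection by the top singular pair has no such guarantee. Observe only the diagonal of a rank-one matrix whose diagonal entries are distinct numbers in $[1,2]$. Then R1MP and GECO fit one entry per iteration, and need at least $3m/16$ iterations to halve the error norm.

## 5 Hard Instances

Call an instance *$K$-hard* if $0<G_1(\mathbf M)\le\|\mathbf M\|_\Omega^2/K$. A $K$-hard instance of rank at most $r$ shows that $\kappa_r(m)\ge K$. It also slows down the whole algorithm.

**Lemma 4.** *On a $K$-hard instance, OAMC needs at least $K/4$ iterations to halve the error norm, however its atoms are selected.*

*Proof.* Normalize $\|\mathbf M\|_\Omega=1$, and let $c_t$ be the observed norms of the added matrices. Optimal weights give $\sum_tc_t^2\le1$. Hence
$$
\|\mathbf R^{(k)}\|_\Omega\ge\langle\mathbf R^{(k)},\mathbf M\rangle_\Omega\ge1-K^{-1/2}\sum_{t\le k}c_t\ge1-\sqrt{k/K}.\qquad\square
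$$

### 5.1 Rank Two

We use the matrix $x-y$, observed so that all dyadic scales carry comparable energy.

Let $N=2^L$. Divide $\{0,\dots,N-1\}$ into consecutive blocks $I$ of length $2^k$, and let $\mathbb E_k$ denote the average over these blocks. Write $\langle u\rangle_I$ for the mean of $u$ on $I$. Define $\Delta_Iu$ by $\langle u\rangle_{I_\pm}=\langle u\rangle_I\pm\Delta_Iu$, where $I_\pm$ are the halves of $I$. The following lemma is proved by the Bellman function method [Nazarov *et al.*, 1999].

**Lemma 5.** *Every positive vector $u$ satisfies $\sum_{k=1}^L\mathbb E_k\big[(\Delta_Iu)^4/\langle u^2\rangle_I^2\big]\le136$.*

*Proof.* Put $t_I=\langle u\rangle_I^2/\langle u^2\rangle_I\in[0,1]$. Fix $I$ and rescale so that $\langle u^2\rangle_I=1$. Its halves have means $a\pm\alpha$ and mean squares $1\pm b$, with $|b|<1$. Let $t=t_I=a^2$ and $\varepsilon=\alpha-ab$. Then
$$
t_{I_\pm}=t(1\pm b)\pm2a\varepsilon+\frac{\varepsilon^2}{1\pm b}=t+g\pm d,
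$$
where $g=\varepsilon^2/(1-b^2)\le1$ and $d=tb+2a\varepsilon-bg$. In particular $|tb|\le|d|+3\sqrt g$, so
$$
\alpha^2\le2\varepsilon^2+2tb^2\le2|d|+8\sqrt g,\qquad\alpha^4\le68(d^2+g).
$$
The average of $t_J+t_J^2$ over $J=I_\pm$ exceeds $t+t^2$ by at least $g+d^2$. These increments telescope over the levels, and $0\le t_J+t_J^2\le2$. □

**Theorem 4.** *For all large $m$ there is a $(c\log m)$-hard $m\times m$ instance of rank two. Hence $\kappa_2(m)=\Theta(\log m)$.*

*Proof.* We first build a weighted instance. Let $w_{xy}$ be the sum of $8^{L-k}$ over those $k\in\{0,\dots,L\}$ for which $x$ and $y$ share a block of length $2^k$. Then $1\le w_{xy}\le2N^3$, and for every $f$,
$$
\sum_{x,y}w_{xy}f(x,y)=N^4\sum_{k=0}^L4^{-k}\,\mathbb E_k\langle f\rangle_{I\times I}.\tag{3}
$$
The mean of $(x-y)^2$ on $I\times I$ is $(4^k-1)/6$. So $E=\sum w_{xy}(x-y)^2$ lies between $LN^4/8$ and $LN^4/6$.

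For positive vectors $u,v$, put
$$
s_k=\mathbb E_k\langle u\rangle_I\langle v\rangle_I,\qquad S=\sum_{k=0}^L2^{-k}s_k,\qquad V=\sum_{k=0}^L4^{-k}\mathbb E_k\langle u^2\rangle_I\langle v^2\rangle_I.
$$
Since $s_k=s_{k-1}-\mathbb E_k\Delta_Iu\,\Delta_Iv$, we have
$$
S\le s_0+\frac S2+\sum_{k\ge1}2^{-k}\mathbb E_k|\Delta_Iu\,\Delta_Iv|.
$$
Here $s_0\le\sqrt V$. By Cauchy–Schwarz, used twice, and Lemma 5, the last sum is at most
$$
\sqrt V\Big(\sum_{k\ge1}\mathbb E_k\frac{(\Delta_Iu)^2(\Delta_Iv)^2}{\langle u^2\rangle_I\langle v^2\rangle_I}\Big)^{1/2}\le\sqrt{136\,V}.
$$
Thus $S\le26\sqrt V$, and by continuity this holds for nonnegative vectors. For arbitrary real $u,v$, apply it to $|u|,|v|$ and use (3) with $|x-y|\le2^k$ on $I\times I$:
$$
\sum_{x,y}w_{xy}(x-y-u_xv_y)^2\ge E-2N^4S+N^4V\ge E-676N^4.\tag{4}
$$
The final bound in (4) remains true if each square is replaced by its minimum with $E$. Indeed, one truncated term already contributes at least $E$.

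We now replace the weights by a pattern. Make $B=N^{24}$ copies of every row $x$ and every column $y$. The resulting $B\times B$ block of $\mathbf M$ has all entries equal to $x-y$. Observe each of them independently with probability $p_{xy}=w_{xy}/(2N^3)$.

Within a block, consider the sets $\{(i,j):u_iv_j\in J\}$, for real vectors $\mathbf u,\mathbf v$ and an interval $J$. After sorting $\mathbf u$, each column of such a set is an interval of rows. So there are at most $B!\,(B+1)^{2B}$ such sets. By Hoeffding's inequality, the number of observed entries in a given subset of a block deviates from its mean by more than $B^{7/4}$ with probability at most $2e^{-2B^{3/2}}$. For large $N$, we may therefore fix $\Omega$ with no such deviation, in any block, for any of these sets or their complements.

Let $\mathbf Z=\mathbf u\mathbf v^\top$. Integrating the counts of $\{(M_{ij}-Z_{ij})^2>t\}$ over $0\le t\le E$ gives
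$$
\|\mathbf M-\mathbf Z\|_\Omega^2\ge\sum_{x,y}p_{xy}\sum_{(i,j)\in\text{block }(x,y)}\min\big((x-y-u_iv_j)^2,E\big)-N^2EB^{7/4}.
$$
The last term is at most $NB^2$. Choose one uniformly random copy of each row and each column, and average the truncated form of (4). This bounds the double sum below by $B^2(E-676N^4)/(2N^3)$.

Also $\|\mathbf M\|_\Omega^2$ is within $NB^2$ of $B^2E/(2N^3)$. Consequently
$$
G_1(\mathbf M)\le340\,NB^2,\qquad\|\mathbf M\|_\Omega^2\ge(L/16-1)NB^2.
$$
The matrix has side $N^{25}$. Take the largest $L$ with $N^{25}\le m$ and pad with zeros. □

By Theorem 3 and Lemma 4, for fixed $\beta$ the worst-case number of OAMC iterations that halve the error on rank-two data is $\Theta(\log m)$.

### 5.2 Rank Three and Above

We now observe the pairs of a point and a hyperplane that are close to each other. Related configurations give lower bounds in discrepancy theory [Alexander, 1990]. A small spectral norm does not by itself give the bound we need, since an atom may put almost all of its mass outside $\Omega$.

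The next lemma handles such atoms. Its proof describes a set of columns by a small random fingerprint, an idea from [Kleitman and Winston, 1982; Goldreich *et al.*, 1998].

**Lemma 6.** *Let $F,W$ be measurable functions on a product of two probability spaces, with $W\in\{0,1\}$ and $|F|\le W$. Suppose the integral operator with kernel $F$ has $L^2$ norm at most $1/m$. Draw $x_1,\dots,x_m,y_1,\dots,y_m$ independently. Put $R_{ij}=F(x_i,y_j)$ and $\Omega=\{(i,j):W(x_i,y_j)=1\}$. For large $m$, with probability at least $1-1/m$,*
$$
G_1(\mathbf R)\le Cm\log^9m.
$$

*Proof.* Write $F(x,T)=\sum_{j\in T}F(x,y_j)$ and $F(S,T)=\sum_{i\in S}F(x_i,T)$, and similarly for $W$. Let $\mu$ be the law of $x_i$. Set
$$
\ell=\lceil\log_2m\rceil,\qquad H=3\ell+6,\qquad\Lambda=H^2\ell^6.
$$
We claim that for each fixed $\zeta\in[1/m,1]$, with probability at least $1-2m^{-3}$,
$$
F(S,T)\le\zeta W(S,T)+\frac\Lambda\zeta(|S|+|T|)\qquad\text{for all }S,T\subset[m].\tag{5}
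$$

*Step 1: fingerprints.* Put $\theta=\ell^{-2}$, $\sigma=\zeta/H$ and $\tau=\ell^6/\sigma$. For integers $0\le h\le H$, define
$$
\begin{aligned}
\psi_h(x,T)&=F(x,T)-h\sigma W(x,T)-h\tau,\\
\hat\psi_h(x,T')&=\theta^{-1}\big(F(x,T')-h\sigma W(x,T')\big)-h\tau,
\end{aligned}
$$
and let $A(T',h)=\{x:\hat\psi_h(x,T')>0\}$. For large $m$ we have $|\psi_h|\le m^2$.

Fix the sample, a nonempty $T$, and $1\le h<H$. Form $T'$ by keeping each element of $T$ independently with probability $\theta$. Then $\hat\psi_h(x,T')$ has mean $\psi_h(x,T)$. It has $W(x,T)$ random terms, each with range at most $2\ell^2$. Consecutive functions $\psi_h$ differ by $\sigma W(x,T)+\tau\ge2\ell^3\sqrt{W(x,T)}$. By Hoeffding's inequality, for each $x$ the bounds
$$
\psi_{h+1}(x,T)\le\hat\psi_h(x,T')\le\psi_{h-1}(x,T)\tag{6}
$$
fail with probability at most $2e^{-2\ell^2}$.

By Markov's inequality, some $T'\subset T$ with $|T'|\le4\theta|T|$ satisfies (6) at every $x_i$, and at all $x$ outside a set of measure at most $m^{-4}$. Call such a $T'$ an *$h$-fingerprint* of $T$.

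*Step 2: two properties of the sample.* With probability at least $1-m^{-3}$, the following hold for all $1\le t\le m$, $1\le h<H$ and $|T'|\le4\theta t$, where $A=A(T',h)$.

- (P1) If $\mu(A)\le t/(25m)$, then fewer than $t/4$ of the $x_i$ lie in $A$.
- (P2) Fewer than $t/4$ columns $j\notin T'$ satisfy $\big|\int_AF(x,y_j)\,d\mu\big|>5\sqrt{\mu(A)/(mt)}$.

If $T'$ is empty, so is $A$, and both statements are trivial. Otherwise $t\ge\ell^2/4$. Condition on $(y_j)_{j\in T'}$, which fixes $A$. Each count is then binomial with mean at most $t/25$. For (P2), this follows from Chebyshev's inequality, since the operator norm bound gives $\mathbb E_y(\int_AF\,d\mu)^2\le\mu(A)/m^2$.

So each statement fails with probability at most $(4e/25)^{t/4}\le2^{-t/4}$. There are at most $m^{4\theta t}\le2^{4t/\ell}$ nonempty sets $T'$. The total failure probability is at most $2H\sum_{t\ge\ell^2/4}2^{4t/\ell-t/4}\le m^{-3}$.

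*Step 3: halving the columns.* Assume (P1) and (P2), and put $\Phi_h(T)=\int\max(\psi_h(x,T),0)\,d\mu$. Let $t=|T|\ge1$ and $3\le h\le H$. Take an $(h-1)$-fingerprint $T'$ and set $A=A(T',h-1)$. By (6),
$$
\Phi_h(T)\le\int_A\psi_{h-2}(x,T)\,d\mu+2m^{-2}.
$$
Let $T^*$ consist of $T'$ and the columns of $T$ counted in (P2), so that $|T^*|\le t/2$. The other columns contribute at most
$$
5\sqrt{\mu(A)t/m}\le3\mu(A)+3t/m
$$
to the integral. Since $\tau\ge3$, lowering the index by one absorbs the term $3\mu(A)$. Hence
$$
\Phi_h(T)\le\Phi_{h-3}(T^*)+4t/m.
$$
After at most $\ell+1$ halvings the set is empty, and $\Phi_h(\emptyset)=0$. Therefore $\Phi_{H-3}(T)\le8t/m$.

*Step 4: proof of (5).* Take an $(H-1)$-fingerprint $T'$ of $T$ and set $A=A(T',H-1)$. Wherever (6) holds on $A$, we have $\psi_{H-3}(x,T)>\tau$. Thus
$$
\mu(A)\le\frac{8t}{\tau m}+m^{-4}\le\frac t{25m}.
$$
Every $x_i$ with $\psi_H(x_i,T)>0$ lies in $A$, so by (P1) there are fewer than $t/4$ such rows. In particular, whenever $|S|\ge|T|\ge1$, some $i\in S$ has
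$$
F(x_i,T)-\zeta W(x_i,T)\le H\tau=\Lambda/\zeta.
$$
The transposed statement holds with the same probability. Repeatedly deleting such an element from the larger of $S$ and $T$, until one is empty, proves (5).

*Step 5: from rectangles to atoms.* With probability at least $1-1/m$, (5) holds for both $F$ and $-F$ and for every power of two $\zeta\in[1/m,1]$. We must bound
$$
\sum_{(i,j)\in\Omega}\big(2R_{ij}u_iv_j-u_i^2v_j^2\big)\tag{7}
$$
for all $\mathbf u,\mathbf v$. Let $S_a=\{i:2^a\le|u_i|<2^{a+1}\}$, define $T_b$ likewise from $\mathbf v$, and put $\eta=2^{a+b}$.

Blocks $S_a\times T_b$ with $\eta\ge2$ contribute nothing positive to (7). Blocks with $\eta<32/m$ contribute at most $256m$ in total. On any other block, write
$$
u_i=\int_0^{2^{a+1}}\big(\mathbf 1\{u_i>s\}-\mathbf 1\{u_i<-s\}\big)\,ds,
$$
and similarly for $v_j$. By (5) with $\zeta=\eta/32$, the block contributes at most
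$$
32\eta\Big(\zeta W(S_a,T_b)+\frac\Lambda\zeta(|S_a|+|T_b|)\Big)-\eta^2W(S_a,T_b)=2^{10}\Lambda(|S_a|+|T_b|).
$$
Blocks with the same $\eta$ share no rows or columns, and at most $\ell$ values of $\eta$ remain. So (7) is at most $2^{11}\Lambda\ell m+256m$. □

**Theorem 5.** *Fix $d\ge1$ and let $q=\lceil d/2\rceil$. For all large $m$ there is a $K$-hard $m\times m$ instance of rank at most $\binom{d+1+q}{q}$, with*
$$
K=c_d\,m^{d/(d+2)}/\log^9m.
$$

*Proof.* Let $x=(s,\mathbf a)$ and $y=(t,\mathbf b)$ be uniform in $[0,1]\times[0,1]^d$. For $0<\delta\le1/4$, put
$$
\phi(x,y)=\frac{s-t+\langle\mathbf a,\mathbf b\rangle}{\delta}.
$$
Let $P_q$ be the Legendre polynomial of degree $q$. On $[-1,1]$ it is bounded by $1$ and orthogonal to all polynomials of lower degree. Set $f=P_q\mathbf 1_{[-1,1]}$, $F=f(\phi)$ and $W=\mathbf 1\{|\phi|\le1\}$. The vanishing moments of $f$ bound its Fourier transform:
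$$
|\hat f(\xi)|\le C_d\min(1,|\xi|^q)\le C_d|\xi|^{d/2}.
$$

Extend $v\in L^2([0,1]^{1+d})$ by zero, and regard $Fv$ as a function on all of $\mathbb R^{1+d}$. Its Fourier transform in $s$ is
$$
\delta\hat f(\delta\xi)\int e^{2\pi i\xi\langle\mathbf a,\mathbf b\rangle}\,\hat v(\xi,\mathbf b)\,d\mathbf b,
$$
where $\hat v$ is the transform in $t$. By Plancherel's theorem, its norm in $L^2(d\mathbf a)$ is $\delta|\hat f(\delta\xi)|\,|\xi|^{-d/2}\|\hat v(\xi,\cdot)\|_2$. So the operator norm of $F$ is at most $C_d\delta^{1+d/2}$. Choose $\delta=c_dm^{-2/(d+2)}$ to make this at most $1/m$.

Sample as in Lemma 6 and set $M_{ij}=P_q(\phi(x_i,y_j))$ for all $i,j$. Each column is a polynomial of degree $q$ in the $d+1$ coordinates of $x_i$, which gives the rank bound. On $\Omega$, the matrix $\mathbf M$ agrees with $F(x_i,y_j)$. Hence $G_1(\mathbf M)\le Cm\log^9m$ with probability at least $1-1/m$.

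If $\langle\mathbf a,\mathbf b\rangle\le1/4$ and $1/4\le s\le1/2$, then $\int_0^1F^2\,dt=\delta\int f^2$. Thus $\mathbb E\|\mathbf M\|_\Omega^2\ge2c_d'\delta m^2$ for some $c_d'>0$. Since $\|\mathbf M\|_\Omega^2\le m^2$, we have $\|\mathbf M\|_\Omega^2\ge c_d'\delta m^2$ with probability at least $c_d'\delta$. For large $m$ this probability exceeds $1/m$, so some sample has both properties. □

The choices $d=1$, $d=2$ and $d=2q$ give the lower bounds in the last three rows of the table.

## 6 Conclusion

We compared one optimal atom with the best rank-$r$ fit under an arbitrary observation pattern. The worst-case ratio is logarithmic at rank two and polynomial from rank three on. Its exponent is below one at each fixed rank and tends to one as the rank grows. The same bounds hold for the number of OAMC iterations that halve the training error. They make no claim about the error on unobserved entries. We have not determined the exact exponent for $r\ge3$, and the first open case is rank three, where it lies between $1/3$ and $1/2$.
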